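# DIRICHLET PROCESS BAYES FACTORS DETECT HELLINGER LACK OF FIT AT THE OPTIMAL RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a Hellinger lack of fit can be detected in a finite-dimensional model for discrete data, and show that an explicit Bayes factor detects it. The alternative is a mixture of Dirichlet processes built around the model. The prior depends on neither the sample size nor the error level, and the resulting test may be monitored after every observation. Up to a constant depending only on the dimension, its detection radius is optimal among sequential tests, locally at every member of the model that has enough atoms. No differentiability, moment or tail condition is imposed on the model. For the Poisson family the optimal radius, in squared Hellinger distance, is of order \(\sqrt{\log n}/n\).

*Key words and phrases.* Goodness of fit, Dirichlet process, Bayes factor, Hellinger distance, local minimax testing, sequential test.

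## 1. Introduction

A standard Bayesian way of checking a model \(\mathcal D\) is to surround it with a larger one, as in Carota, Parmigiani and Polson [5]. For discrete data, Viele [21] did this with a Dirichlet process and measured the lack of fit by Kullback–Leibler information. Ngom and Emilion [15] used instead the Hellinger discrimination \(H(P,\mathcal D)\) between the true law \(P\) and the model. They studied the consistency of its posterior distribution and proposed Bayes factors as the next step. The practical questions behind this programme are how small a lack of fit the Dirichlet process can reveal, and whether another method can reveal a smaller one.

The theory of nonparametric Bayes factors has mostly concerned consistency; see Verdinelli and Wasserman [20], Dass and Lee [7], and Ghosal, Lember and van der Vaart [12]. Salomond [17] obtained separation rates in other models for tests based on the posterior of a distance. Good [13] introduced the Dirichlet–multinomial Bayes factor with a log-Cauchy prior on the concentration, and our prior descends from his. Carota and Parmigiani [4] warned that Dirichlet process Bayes factors depend heavily on ties in the sample. Lindon and Malek [14] used a fixed Dirichlet prior to build a sequential multinomial test.

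The minimax theory uses statistics designed for the purpose. For a single null distribution and a fixed sample size, Valiant and Valiant [19] and Zhang [22] gave instance-optimal results in total variation. In Hellinger distance, Daskalakis, Kamath and Wright [6] found the worst-case rate on a finite alphabet, and a local rate was announced by Balakrishnan and Wasserman [3]. Acharya, Daskalakis and Kamath [1] treated composite nulls that can be learned in chi-square divergence. Fromont and Laurent [11] minimized a quadratic statistic over a location-scale family of densities, losing a logarithmic factor. Fawzi, Flammarion, Garivier and Oufkir [9] gave sequential tests in total variation on a finite alphabet, with an iterated logarithm when the separation is unknown.

We treat the composite, local and sequential problem as a whole. Let \(T_D(k)\) be the mass of \(D\) outside its \(k\) largest atoms. Near \(D\in\mathcal D\), the Bayes factor detects at level \(\delta\) every lack of fit larger than a constant times

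\[
\frac Ln+\min_{k\ge0}\Big\{\frac{\sqrt{kL}}n+T_D(k)\Big\},\qquad L=\log\frac1\delta+\log\log n .
\]

No sequential test does better. For one null distribution, fixed \(n\) and constant \(L\), this radius can be reached by pooling the tail and applying [6], and we claim no novelty for that case. What is new is that the Dirichlet process Bayes factor reaches it, for all \(n\) and \(\delta\) at once and over any model of finite Hellinger dimension, together with the matching lower bound. The main tool is an inequality for rising factorials which bounds the log Bayes factor from below by a process with bounded summands.

Section 2 defines the radius and the dimension, and Section 3 defines the Bayes factors. Section 4 states and proves the upper and lower bounds. Section 5 gives examples and shows that the more usual Dirichlet process priors fail. Section 6 discusses what remains open.

## 2. Method

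Distributions live on \(\{0,1,2,\dots\}\) and may have finite support. The masses of \(P,Q,D\) are \(p_i,q_i,d_i\). As in [15],

\[
H(P,Q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2,\qquad H(P,\mathcal D)=\inf_{D\in\mathcal D}H(P,D).
\]

Distances and diameters refer to the metric \(\sqrt H\). The observations \(X_1,X_2,\dots\) are i.i.d. with law \(P\). Among the first \(n\), the value \(i\) occurs \(N_i\) times, the number of distinct values is \(J_n\), and the empirical law is \(\hat P_n\). We put \(\ell_n=\log\log(n+16)\ge1\). The letters \(C,c\) denote positive absolute constants which may change from line to line.

For \(\alpha,L>0\) define

\[
r_Q(\alpha)=\sum_i\min(q_i,1/\alpha),\qquad K_Q(\alpha)=\alpha\, r_Q(\alpha),\qquad
\rho_Q(n,L)=\min_{\alpha\ge n}\Big\{r_Q(\alpha)+\frac{\alpha L}{n^2}\Big\}.
\]

The function \(r_Q\) is continuous and nonincreasing, equals 1 for \(\alpha\le1\), and tends to 0. The radius \(\rho_Q(n,L)\) is at least \(L/n\), increases with \(L\), and satisfies \(\rho_Q(n,AL)\le A\rho_Q(n,L)\) for \(A\ge1\).

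Since \(r_Q(\alpha)=\min_k\{k/\alpha+T_Q(k)\}\), minimizing first in \(\alpha\) shows that \(\rho_D(n,L)\) is within a factor 2 of the expression in the introduction. Since \(\sqrt{r_Q(\alpha)}\) is the \(\ell^2\) norm of \((\min(\sqrt{q_i},\alpha^{-1/2}))_i\), the triangle inequality gives

\[
r_Q(\alpha)\le2r_{Q'}(\alpha)+2H(Q,Q'),\qquad \rho_Q(n,L)\le2\rho_{Q'}(n,L)+2H(Q,Q'). \tag{1}
\]

**Definition 2.1.** Let \(m\ge1\) be an integer. The model \(\mathcal D\) has *dimension at most \(m\)* if, for every \(R>0\), each subset of diameter at most \(R\) is a union of at most \(2^m\) sets of diameter at most \(R/2\). It has *local dimension at most \(m\)* if this holds for \(R\le1\).

This is the usual doubling dimension. It is finite whenever \(\mathcal D=\{D_\theta\}\), with \(\theta\) in a subset of a Euclidean space, and \(H(D_\theta,D_{\theta'})\) is comparable to a power of \(|\theta-\theta'|\).

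## 3. Dirichlet Processes

Given \(D\), \(\alpha>0\) and \(0\le t\le1\), consider Ferguson's Dirichlet process [10] with parameter measure

\[
a_i=\alpha d_i+t\min(1,\alpha d_i).
\]

For \(t=0\) this is the prior of [15]. A positive \(t\) adds at most one prior observation to each value, and allows rare values to be collectively more frequent than \(D\) predicts. The Bayes factor of this prior against \(D\) is

\[
B_n(D;\alpha,t)=\prod_i\prod_{0\le j<N_i}\frac{a_i+j}{\alpha d_i}\ \Big/\prod_{0\le j<n}\frac{\alpha+tK_D(\alpha)+j}{\alpha}. \tag{2}
\]

We set it equal to \(+\infty\) if a value with \(d_i=0\) has been observed.

With the weights \(\omega_k=1/((k+1)(k+2))\), \(k\ge0\), form two mixtures of Dirichlet processes in the sense of Antoniak [2]. Their Bayes factors are

\[
B^0_n(D)=\sum_k\omega_kB_n(D;2^k,0),\qquad
B^1_n(D)=\tfrac12B_n^0(D)+\tfrac12\sum_{k,l}\omega_k\omega_lB_n(D;2^k,2^{-l}).
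\]

Let \(B_n\) stand for either one. For a composite model, draw \(D\) from a prior \(\pi\) on \(\mathcal D\) under both hypotheses. The Bayes factor against the model is then

\[
B_n^\pi=\int B_n(D)\,\pi(dD\mid X_1,\dots,X_n)\ \ge\ \underline B_n:=\inf_{D\in\mathcal D}B_n(D),
\]

where the posterior is computed within the model. A lower bound on \(\underline B_n\) therefore applies to every prior \(\pi\). The following fact is standard; see [16].

**Proposition 3.1.** *For every model \(\mathcal D\), every \(D\in\mathcal D\) and \(0<\delta<1\),*

\[
D^\infty\big(\underline B_n\ge1/\delta\text{ for some }n\big)\le\delta .
\]

*The same bound holds for \(B_n^\pi\) under \(\int D^\infty\,\pi(dD)\).*

**Proof.** Under the respective laws, \(B_n(D)\) and \(B_n^\pi\) are likelihood ratios, hence nonnegative martingales starting at 1. Apply Ville's inequality and \(\underline B_n\le B_n(D)\). \(\square\)

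## 4. Main results

**Theorem 4.1.** *There are absolute constants \(C_0,c_0>0\) with the following property. Let \(P\) be any distribution, \(n\ge1\) and \(L\ge m\ell_n\). Assume either that \(\mathcal D\) has dimension at most \(m\), or that it has local dimension at most \(m\) and \(r_P(n)\le c_0\). Then, with \(P^n\)-probability at least \(1-e^{-L}\), simultaneously for all \(D\in\mathcal D\):*

*(i) if \(H(P,D)\ge C_0\,\rho_P(n,L)\), then \(B_n^0(D)\ge e^L\);*

*(ii) if \(H(P,D)\ge C_0\min\{\rho_P(n,L),\rho_D(n,L)\}\), then \(B_n^1(D)\ge e^L\).*

Take \(L=\log(1/\delta)+m\ell_n\), and reject the model when \(\underline B_n\) first reaches \(1/\delta\). This test has level \(\delta\) by Proposition 3.1. If \(H(P,\mathcal D)\ge C_0\rho_P(n,L)\), it rejects by time \(n\) with probability at least \(1-\delta\). With \(B^1_n\), it is also enough that \(P\) lie outside all the balls \(\{Q:H(Q,D)<C_0\rho_D(n,L)\}\), \(D\in\mathcal D\).

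The second theorem shows that the radius and both terms of \(L\) are necessary.

**Theorem 4.2.** *There is an absolute constant \(c_1>0\) with the following property. Let \(\mathcal D\) have local dimension at most \(m\), and let \(D\in\mathcal D\) have more than \(4m+5\) atoms. Put*

\[
\mathcal A(n,L)=\{P:\ H(P,\mathcal D)\ge c_1\rho_D(n,L),\ \ H(P,D)\le10\rho_D(n,L)\}.
\]

*(a) Let \(\delta\le1/100\), \(L=\log(1/\delta)\), and \(\rho_D(n,L)\le T_D(4m+5)/64\). Every test based on \(n\) observations with level \(\delta\) at \(D\) has power at most \(1/2\) at some \(P\in\mathcal A(n,L)\).*

*(b) Let \(\tau\) be a stopping time with \(D^\infty(\tau<\infty)\le1/100\). For \(n=j!\), with \(j\) outside a set of density zero, there is \(P\in\mathcal A(n,\ell_n)\) with \(P^\infty(\tau\le n)\le1/2\).*

By (1), every \(P\in\mathcal A(n,L)\) has \(\rho_P\le22\rho_D\), and hence \(H(P,D')\ge c\max(\rho_P,\rho_{D'})\) for all \(D'\in\mathcal D\). These undetected alternatives thus satisfy the separation conditions of Theorem 4.1 with a smaller constant. Moreover

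\[
\rho_D\big(n,\log(1/\delta)+m\ell_n\big)\le2m\max\{\rho_D(n,\log(1/\delta)),\ \rho_D(n,\ell_n)\},
\]

so the two theorems match up to a factor depending only on \(m\).

### Proof of Theorem 4.1

We begin with one cell. Put \(G(z)=\int_0^1\log(1+zx)\,dx\).

**Lemma 4.3.** *Let \(\mu>0\), \(z\ge0\), \(u=z/(1+z)\), and let \(N\ge0\) be an integer. Put*

\[
Y=1+\frac{(N-\mu)^2-N}{2\mu}.
\]

*Then \(Y\ge0\) and*

\[
\sum_{0\le j<N}\log\Big(1+\frac{zj}\mu\Big)\ge\mu G(z)+(N-\mu)\log(1+z)+\log(1-u)+\log(1+uY).
\]

**Proof.** Let \(x_j=(j-\mu)/\mu\ge-1\). Then

\[
1+zj/\mu=(1+z)(1+ux_j),\qquad \sum_{j<N}x_j=Y-1-\mu/2 .
\]

The negative \(x_j\) have total absolute value at most \(1+\mu/2\). Hence \(A=\sum_{\mu\le j<N}x_j\) satisfies \(0\le A\le Y\).

The function \(\varphi(x)=ux-\log(1+ux)\) is nonnegative, nonincreasing on \([-1,0]\) and nondecreasing on \([0,\infty)\). Since \(\prod_{\mu\le j<N}(1+ux_j)\ge1+uA\), we have

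\[
\sum_{\mu\le j<N}\varphi(x_j)\le\varphi(A)\le\varphi(Y).
\]

Comparison with an integral gives \(\sum_{0\le j<\mu}\varphi(x_j)\le\varphi(-1)+\mu\int_{-1}^0\varphi\). Subtracting these two bounds from \(u(Y-1-\mu/2)\), we obtain

\[
\sum_{j<N}\log(1+ux_j)\ge\log(1+uY)+\log(1-u)+\mu\int_{-1}^0\log(1+ux)\,dx .
\]

The last integral equals \(G(z)-\log(1+z)\). \(\square\)

Fix \(P\), \(n\) and \(\alpha\ge8n\), and put \(s=n/\alpha\le1/8\). We treat two cases together:

- the *plain case*, where \(t=0\) and \(K=K_P(\alpha)\);
- the *tilted case*, where \(4s\le t\le8s\) and \(K=K_D(\alpha)\).

Write

\[
\mu_i=np_i,\qquad\lambda_i=nd_i,\qquad\Delta_i=(\sqrt{\mu_i}-\sqrt{\lambda_i})^2,\qquad I=\{i:\mu_i\ge120s\}.
\]

Cell \(i\) contributes \(\min(1,\mu_i/s)\) to \(K\) in the plain case and \(\min(1,\lambda_i/s)\) in the tilted case.

Let \(\nu_i=\mu_i\) for \(i\in I\). For \(i\notin I\), let \(\nu_i=0\) in the plain case and \(\nu_i=4s\) in the tilted case. Define

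\[
v_i=\min(4,\nu_i/\lambda_i),\qquad w_i=\log\frac{1+sv_i}{1+s},\qquad u_i=\frac{sv_i}{1+sv_i},
\]

with \(v_i=0\) if \(\nu_i=0\), and \(v_i=4\) if \(\lambda_i=0<\nu_i\).

For \(i\in I\), let \(Y_i\) be the variable of Lemma 4.3 for \((N_i,\mu_i)\), and put

\[
\eta_i=\frac{Y_i}{1+4sY_i}\in\Big[0,\frac1{4s}\Big].
\]

Let \(\bar\eta_i\) be the mean that \(\eta_i\) would have if \(N_i\) were Poisson with mean \(\mu_i\). Under that law \(Y_i\) has mean 1 and variance \(1/2\). Now \(\eta_i\) is a 1-Lipschitz function of \(Y_i\), and \(Y_i-4sY_i^2\le\eta_i\le Y_i\). Therefore

\[
1-6s\le\bar\eta_i\le1,\qquad \operatorname{Var}_{\rm Poisson}(\eta_i)\le1/2. \tag{3}
\]

Finally, let \(i^*\) be a median of \(P\), let \(I'=I\setminus\{i^*\}\), and set

\[
Z(D)=\sum_iw_i(N_i-\mu_i)+\sum_{i\in I'}u_i(\eta_i-\bar\eta_i).
\]

Only the bounded coefficients \(w_i,u_i\) depend on \(D\).

**Lemma 4.4.** *For every \(P\), every \(D\) and every sample of size \(n\),*

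\[
\log B_n(D;\alpha,t)\ge\tfrac13\,snH(P,D)-170s^2K-1+Z(D).
\]

**Proof.** We may assume that \(N_i=0\) whenever \(\lambda_i=0\). Put \(\kappa=1-s^{-1}\log(1+s)\). Then \(\kappa\ge s/3\) and \(G(s)=\log(1+s)-\kappa\). The logarithm of the denominator in (2) is at most \(nG(s)+stK_D(\alpha)\le nG(s)+8s^2K\). Hence

\[
\log B_n(D;\alpha,t)\ge\sum_if_i-8s^2K,\qquad
f_i=\sum_{j<N_i}\log\frac{a_i+j}{\alpha d_i}-N_i\log(1+s)+\kappa\lambda_i .
\]

*Cells in \(I\).* Here \((a_i+j)/(\alpha d_i)\ge1+sv_ij/\mu_i\). Since \(u_i\le4s\le1/2\), (3) gives

\[
\log(1-u_i)+\log(1+u_iY_i)\ge-u_i-u_i^2+u_i\eta_i\ge u_i(\eta_i-\bar\eta_i)-40s^2 .
\]

Lemma 4.3 with \(z=sv_i\) therefore yields

\[
f_i\ge\sigma_i-40s^2+w_i(N_i-\mu_i)+u_i(\eta_i-\bar\eta_i),\qquad
\sigma_i=\mu_i\{G(sv_i)-\log(1+s)\}+\kappa\lambda_i .
\]

If \(\mu_i\le4\lambda_i\), then \(v_i=\mu_i/\lambda_i\) and

\[
\sigma_i=\lambda_i\int_1^{v_i}\log\frac{1+sx}{1+s}\,dx\ge\frac s3\lambda_i(v_i-1)^2\ge\frac s3\Delta_i ,
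\]

because the integrand vanishes at 1 and has derivative at least \(2s/3\) on \([0,4]\). Such a cell contributes 1 to \(K\) in both cases, which pays for the loss \(40s^2\).

If \(\mu_i>4\lambda_i\), then \(v_i=4\). From \(G(z)\ge z/2-z^2/6\) we get \(\sigma_i\ge2s\mu_i/3\ge s\Delta_i/3+40s^2\), so there is no loss.

*Cells outside \(I\).* In both cases \(a_i/(\alpha d_i)\ge1+sv_i\). Thus

\[
f_i\ge\mu_iw_i+\kappa\lambda_i+w_i(N_i-\mu_i).
\]

Since \(w_i\ge-s\) and \(\Delta_i\le\mu_i+\lambda_i\),

\[
\mu_iw_i+\kappa\lambda_i\ge\frac s3\Delta_i-\frac43s\mu_i\ge\frac s3\Delta_i-160s^2\min(1,\mu_i/s).
\]

The loss is at most \(160s^2\) times the contribution of the cell to \(K\), except possibly in the tilted case with \(\lambda_i\le s\). In that case \(v_i=4\) and \(w_i\ge2s\), so \(\mu_iw_i+\kappa\lambda_i\ge s\Delta_i/3\) with no loss.

Sum over the cells, using \(\sum_i\Delta_i=nH(P,D)\). If \(i^*\in I\), the term \(u_{i^*}(\eta_{i^*}-\bar\eta_{i^*})\), which is omitted from \(Z(D)\), is at least \(-1\). \(\square\)

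**Lemma 4.5.** *Under \(P^n\), for all distributions \(D,D'\):*

*(a) \(\mathbb E\,e^{-\theta Z(D)}\le C\exp\{C\theta^2(snH(P,D)+s^2K)\}\) for \(0\le\theta\le1\);*

*(b) \(\mathbb E\,e^{\theta(Z(D)-Z(D'))}\le C\exp\{Ce^{3\theta}snH(D,D')\}\) for \(\theta\ge0\);*

*(c) \(|Z(D)-Z(D')|\le ns^{-2}\sqrt{snH(D,D')}\).*

**Proof.** For coefficients with \(|\tilde w_i|\le1\) and \(|\tilde u_i|\le4s\), consider

\[
W=\sum_i\tilde w_i(N_i-\mu_i)+\sum_{i\in I'}\tilde u_i(\eta_i-\bar\eta_i),\qquad
V=\sum_i\mu_i\tilde w_i^2+\sum_{i\in I'}\tilde u_i^2 .
\]

With \(\psi(x)=e^x-1-x\), we claim that

\[
\mathbb E\,e^{\theta W}\le Ce^{V\psi(3\theta)}\qquad(\theta\ge0). \tag{4}
\]

Write \(W=W_0+W_1+W_2\), where \(W_0\) is the first sum and \(W_1,W_2\) are the parts of the second sum with \(i<i^*\) and \(i>i^*\). We use \(\psi(xy)\le y^2\psi(x)\), valid for \(x\ge0\) and \(|y|\le1\). The multinomial generating function gives

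\[
\mathbb E\,e^{3\theta W_0}\le\exp\sum_i\mu_i\psi(3\theta\tilde w_i)\le e^{V\psi(3\theta)}.
\]

If the counts were independent Poisson variables, the summands of \(W_1\) and \(W_2\) would be independent, centred and bounded by 1. By (3), the same bound would then hold for \(W_1\) and \(W_2\).

For a finite set \(A\) with \(P(A)\le1/2\), the true law of \((N_i)_{i\in A}\) has, at the point \((x_i)_{i\in A}\), the density

\[
\frac{\Pr\{\mathrm{Poisson}(n-nP(A))=n-\sum_{i\in A}x_i\}}{\Pr\{\mathrm{Poisson}(n)=n\}}
\]

with respect to the Poisson law. By Stirling's formula this is at most \(C\). The choice of \(i^*\) lets us apply this to \(W_1\) and to \(W_2\). Hölder's inequality with three factors now proves (4).

*(a)* We have \(|w_i|\le s|v_i-1|\le3s\). For \(i\in I\) we have \(\mu_i(v_i-1)^2\le36\Delta_i\). Indeed, the left side equals \(v_i(1+\sqrt{v_i})^2\Delta_i\) if \(\mu_i\le4\lambda_i\), and otherwise \(\Delta_i\ge\mu_i/4\). For \(W=-Z(D)\), the remaining terms of \(V\) total at most

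\[
9s^2\sum_{i\notin I}\mu_i+16s^2|I|\le Cs^2K_P(\alpha).
\]

By (1), \(s^2K_P(\alpha)\le2s^2K_D(\alpha)+2snH(P,D)\). So in both cases \(V\le C(snH(P,D)+s^2K)\), and (4) gives (a).

*(b)* Denote by primes the quantities attached to \(D'\). If \(\nu_i=0\), then \(v_i=v_i'\). Otherwise \(\nu_i\ge\max(4s,\mu_i/30)\), and the map \(y\mapsto\min(4,\nu_i/y^2)\) has Lipschitz constant \(16/\sqrt{\nu_i}\). Both \(w_i\) and \(u_i\) are \(s\)-Lipschitz in \(v_i\), so

\[
\max\{|w_i-w_i'|,\ |u_i-u_i'|\}\le\frac{16s}{\sqrt{\nu_i}}\,\big|\sqrt{\lambda_i}-\sqrt{\lambda_i'}\big|. \tag{5}
\]

These differences are also at most \(4s\). Hence (4) applies to \(W=Z(D)-Z(D')\), with \(V\le CsnH(D,D')\).

*(c)* The right side of (5) is at most \(8\sqrt{snH(D,D')}\). Combine this with \(\sum_i|N_i-\mu_i|\le2n\), \(|I|\le n/(120s)\), \(|\eta_i-\bar\eta_i|\le1/(4s)\) and \(s\le1/8\). \(\square\)

We now make the bound uniform over the model. A single fine net would cost \(m\log n\). We use nets of doubly exponential size, as in Talagrand [18]. By Lemma 4.5(b), each of the \(O(\ell_n)\) levels then costs only \(O(m)\).

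**Proposition 4.6.** *There is an absolute constant \(C_1\ge1\) with the following property. Let \(0<h\le1\) and \(S=snh\ge C_1m\ell_n\). Let \(\mathcal D'\) be the set of \(D\in\mathcal D\) with*

\[
h<H(P,D)\le2h\qquad\text{and}\qquad s^2K\le S/C_1 .
\]

*Suppose that \(\mathcal D\) has dimension at most \(m\), or that it has local dimension at most \(m\) and \(h\le1/8\). Then, with probability at least \(1-e^{-S/C_1}\), we have \(\log B_n(D;\alpha,t)\ge S/6\) for all \(D\in\mathcal D'\).*

**Proof.** For \(C_1\) large, Lemma 4.4 gives \(\log B_n(D;\alpha,t)\ge S/4+Z(D)\) on \(\mathcal D'\). It suffices to show that \(\inf_{\mathcal D'}Z\ge-S/12\) with the stated probability.

The diameter of \(\mathcal D'\) is at most \(\sqrt{8h}\). For \(k\ge1\) put \(\varepsilon_k=2^{-2^k}\). Halving diameters \(2^k+2\) times gives a set \(\mathcal N_k\subset\mathcal D'\) of at most \(\exp(m2^{k+1})\) points, such that each \(D\in\mathcal D'\) has some \(D_k\in\mathcal N_k\) with \(H(D,D_k)\le\varepsilon_k^2h\).

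Let \(k_0\) be an absolute constant chosen below. Let \(k_1\) be the least integer \(k\ge k_0\) with \(n^3\varepsilon_k\le1/36\). Then \(k_1-k_0\le C\ell_n\). We bound separately the last step, the links and the root of the chain \(D_{k_0},\dots,D_{k_1},D\).

*Last step.* Since \(S\ge1\) and \(h\le1\), we have \(s\ge1/n\). Lemma 4.5(c) gives

\[
|Z(D)-Z(D_{k_1})|\le n^3\varepsilon_{k_1}\sqrt S\le S/36 .
\]

*Links.* There are at most \(\exp(6m2^k)\) pairs \((D_k,D_{k+1})\), and each satisfies \(H(D_k,D_{k+1})\le4\varepsilon_k^2h\). Take \(\theta_k=\frac13\log(1/\varepsilon_k)\ge2^k/5\). Lemma 4.5(b) gives, for an absolute constant \(C'\),

\[
\mathbb E\exp\{\theta_k(Z(D_k)-Z(D_{k+1}))\}\le C'e^{C'S}.
\]

By Markov's inequality and a union bound, except with probability \(C'e^{-S-k}\), all links at level \(k\) satisfy

\[
Z(D_k)-Z(D_{k+1})\le30m+5\cdot2^{-k}(C'S+S+k).
\]

Choose \(k_0\) so that \(5\sum_{k\ge k_0}2^{-k}(C'+1+k)\le1/72\). Except with probability \(Ce^{-S}\), the links of every chain then total at most \(Cm\ell_n+S/72\). This is at most \(S/36\) when \(C_1\) is large.

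*Root.* Lemma 4.5(a), with \(\theta\) a small absolute constant, gives \(P^n(Z(D)<-S/36)\le Ce^{-cS}\) for each \(D\in\mathcal D'\). The set \(\mathcal N_{k_0}\) has at most \(e^{Cm}\) points.

Altogether \(\inf_{\mathcal D'}Z\ge-S/12\), except with probability \(Ce^{Cm-cS}\). This is at most \(e^{-S/C_1}\) when \(C_1\) is large. \(\square\)

Distant members of the model can be handled without any dimension assumption.

**Lemma 4.7.** *For every \(D\) and every sample,*

\[
\log B_n^0(D)\ge\frac n{48}H(\hat P_n,D)-5J_n-C\ell_n .
\]

**Proof.** Lemma 4.4 is deterministic, so we may apply its plain case with \(P=\hat P_n\) and with \(\alpha\) the power of 2 in \([8n,16n)\). Then \(1/16<s\le1/8\) and \(K\le J_n\). Since \(N_i=\mu_i\), we also have \(Z(D)\ge-4sJ_n\). The prior weight of this \(\alpha\) is at least \(e^{-C\ell_n}\). \(\square\)

**End of the proof of Theorem 4.1.** Suppose first that \(\mathcal D\) has dimension at most \(m\). Let \(C_2\ge C_1\) be a large absolute constant. Consider all pairs of powers of 2, \(\alpha\ge8n\) and \(h\le1\), for which

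\[
S=n^2h/\alpha\ge C_2L .
\]

They satisfy \(\alpha\le n^2\) and \(h\ge1/n\), so there are at most \(Ce^{2\ell_n}\) of them. Apply Proposition 4.6 to each pair, in the plain case and in the tilted case with \(t\) the power of 2 in \([4s,8s)\). If \(C_2\) is large, all its conclusions hold together with probability at least \(1-e^{-L}/2\). We work on this event.

Let \(D\in\mathcal D\) satisfy \(H(P,D)\ge C_0\rho\), where \(\rho=\rho_Q(n,L)\). Here \(Q=P\) in the plain case and \(Q=D\) in the tilted case. Let \(\alpha_0\) attain the minimum defining \(\rho\). Choose powers of 2 with \(8\alpha_0\le\alpha<16\alpha_0\) and \(h<H(P,D)\le2h\). Then \(\rho\le2h/C_0\), and

\[
s^2K=sn\,r_Q(\alpha)\le sn\rho\le\frac{2S}{C_0},\qquad
S\ge\frac{n^2h}{16\alpha_0}\ge\frac{Lh}{16\rho}\ge\frac{C_0L}{32}.
\]

For \(C_0\) large, \(D\) therefore belongs to one of the sets \(\mathcal D'\) considered above, and \(\log B_n(D;\alpha,t)\ge C_2L/6\). Since \(\alpha\le n^2\), and \(t\) is either 0 or at least \(1/n\), this component has prior weight at least \(ce^{-4\ell_n}\). As \(L\ge\ell_n\ge1\), statements (i) and (ii) follow for \(C_2\) large.

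Now assume only that the local dimension is at most \(m\) and that \(r_P(n)\le c_0\). The same argument, restricted to \(h\le1/8\), covers all \(D\) with \(H(P,D)\le1/4\). For the other \(D\), there is nothing to prove unless \(L\le2n/C_0\). We have \(\mathbb EJ_n\le nr_P(n)\) and, by the Cauchy–Schwarz inequality,

\[
\mathbb E\|\hat P_n-P\|_1\le\sum_i\min\big(2p_i,\sqrt{p_i/n}\big)\le2\sqrt{r_P(n)} .
\]

Fix \(c_0\) small, and then \(C_0\) large. By the bounded differences inequality, except with probability \(2e^{-cn}\le e^{-L}/2\),

\[
J_n\le2c_0n\qquad\text{and}\qquad H(\hat P_n,P)\le\|\hat P_n-P\|_1\le1/16 .
\]

On this event \(H(P,D)>1/4\) implies \(H(\hat P_n,D)\ge1/16\). Lemma 4.7 then gives \(\log B_n^0(D)\ge n/768-10c_0n-C\ell_n\ge L+\log2\). Since \(B_n^1\ge B_n^0/2\), the theorem is proved. \(\square\)

### Proof of Theorem 4.2

The hard alternatives are themselves drawn from a Dirichlet prior centred at \(D\), after its rare values have been pooled into blocks.

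**Proposition 4.8.** *Let \(\mathcal D\) and \(D\) be as in Theorem 4.2. Let \(L>0\) and \(\rho=\rho_D(n,L)\le T_D(4m+5)/64\). There is a prior \(\Lambda\) such that*

\[
\Lambda\{P:\ H(P,\mathcal D)\ge c\rho,\ H(P,D)\le10\rho\}\ge0.9,
\]

*and such that \(M_q=\int P^q\,\Lambda(dP)\) satisfies \(\mathrm{KL}(M_q\|D^q)\le qL/n\) for all \(q\le n\).*

**Proof.** *Construction.* Choose \(\alpha\) with \(r_D(\alpha)=\rho/2\), and write \(K=K_D(\alpha)\). If \(\alpha\ge n\), then \(\rho\le\rho/2+\alpha L/n^2\). If \(\alpha<n\), then \(\rho\le r_D(n)+L/n\le\rho/2+L/n\). In both cases

\[
\frac K\alpha\min\Big(1,\frac n\alpha\Big)\le\frac Ln. \tag{6}
\]

Also \(K\ge4m+5\). Otherwise fewer than \(4m+5\) atoms would have mass at least \(1/\alpha\), and we would have \(r_D(\alpha)\ge T_D(4m+5)>\rho\).

Make each atom of mass at least \(1/\alpha\) a block. Group the other values greedily into blocks of mass in \([1/\alpha,2/\alpha)\). The remainder has mass at most \(1/\alpha\); add it to any block. This gives \(k\) blocks \(A_b\) with masses \(\bar d_b\ge1/\alpha\), where \((K-1)/2\le k\le K\). With \(R^2=k/\alpha\), we have

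\[
k\ge2m+2,\qquad \rho/6\le R^2\le\rho/2\le1/128 .
\]

Let \(\Lambda\) be the law of \(P=\sum_bQ_b\,D(\cdot\mid A_b)\), where \(Q\) is Dirichlet with parameters \(\alpha\bar d_b\).

*Information.* The likelihood ratio depends only on the block labels. After \(j\) observations, the predictive probability of block \(b\) is \((\alpha\bar d_b+N_b)/(\alpha+j)\). Under the mixture, the block count \(N_b\) has mean \(j\bar d_b\) and variance \(j\bar d_b(1-\bar d_b)(\alpha+j)/(\alpha+1)\). The chain rule, the inequality \(\mathrm{KL}\le\chi^2\) and (6) give

\[
\mathrm{KL}(M_q\|D^q)\le\sum_{j<q}\frac{(k-1)\,j}{(\alpha+j)(\alpha+1)}\le\frac{qL}n .
\]

*Distance to \(D\).* We have \(\mathbb EH(P,D)\le\mathbb E\chi^2(Q,\bar d)=(k-1)/(\alpha+1)\le R^2\). So \(H(P,D)\le20R^2\le10\rho\) with probability at least \(0.95\).

*Distance to a fixed law.* We claim that, for any probability vector \(Q'\) on the blocks and any \(0<\varepsilon\le1\),

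\[
\Pr\{H(Q,Q')\le\varepsilon^2R^2\}\le(C\varepsilon)^{k-1}. \tag{7}
\]

Write \(Q_b=\Gamma_b/\Gamma\), where the \(\Gamma_b\) are independent gamma variables with shapes \(\alpha\bar d_b\ge1\). Their sum \(\Gamma\) is independent of \(Q\). For shape \(a\ge1\), the density \(2y^{2a-1}e^{-y^2}/\int_0^\infty x^{a-1}e^{-x}dx\) of \(\sqrt{\Gamma_b}\) is bounded by an absolute constant, by Stirling's formula.

Since \(\mathbb E(\sqrt\Gamma-\sqrt\alpha)^2\le\operatorname{Var}(\Gamma)/\alpha=1\), the event \(|\sqrt\Gamma-\sqrt\alpha|\le2\) has probability at least \(3/4\). On it \(\sqrt\Gamma\le3\sqrt\alpha\), because \(\alpha\ge1\). If the event in (7) also occurs, the vector \((\sqrt{\Gamma_b})_b\) is within \(3\varepsilon\sqrt k\) of the segment \(\{y\sqrt{Q'}:|y-\sqrt\alpha|\le2\}\). It then lies in one of at most \(3/\varepsilon\) fixed balls of radius \(4\varepsilon\sqrt k\) in \(\mathbb R^k\). Each ball has volume at most \((C\varepsilon)^k\). The density bound and the independence of the two events prove (7).

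*Distance to the model.* Let \(\varepsilon\le1/2\). Suppose that \(H(P,D)\le20R^2\) and that \(H(P,D')\le\varepsilon^2R^2\) for some \(D'\in\mathcal D\). Then \(D'\) lies in the ball of \(\mathcal D\) with centre \(D\) and radius \(5.5R\). This ball has diameter at most \(11R\le1\), so it has an \(\varepsilon R\)-net of at most \((22/\varepsilon)^m\) points. The law \(P\) is within \(2\varepsilon R\) of one of them.

Pooling into blocks does not increase \(H\). By (7), for small \(\varepsilon\) the probability of this event is at most

\[
(22/\varepsilon)^m(2C\varepsilon)^{k-1}\le(88C^2\varepsilon)^m .
\]

This is at most \(0.05\) for a small absolute \(\varepsilon\). Hence, with probability at least \(0.9\), both \(H(P,D)\le10\rho\) and \(H(P,\mathcal D)\ge\varepsilon^2\rho/6\). \(\square\)

**End of the proof of Theorem 4.2.** By data processing, an event \(E\) with \(D^q(E)\le\beta<1\) satisfies

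\[
M_q(E)\le\frac{\mathrm{KL}(M_q\|D^q)+\log2}{\log(1/\beta)}. \tag{8}
\]

This remains true with independent randomization.

*(a)* Apply Proposition 4.8 with \(L/10\). Since \(\rho_D(n,L)/10\le\rho_D(n,L/10)\le\rho_D(n,L)\), we have \(\Lambda(\mathcal A(n,L))\ge0.9\) if \(c_1\) is small. By (8), the \(\Lambda\)-average power is at most \(1/10+\log2/\log100<0.26\). Some \(P\in\mathcal A(n,L)\) therefore has power below \(1/2\).

*(b)* The test must share its error probability among disjoint time intervals, an idea going back to Farrell [8]. Let \(E_j=\{(j-1)!<\tau\le j!\}\). These events are disjoint. So the indices with \(D^\infty(E_j)>1/j\) have summable reciprocals, and form a set of density zero.

Take any other sufficiently large \(j\), and put \(n=j!\) and \(L=\ell_n/20\le(\log j)/10\). Proposition 4.8 applies, because \(\rho_D(n,\ell_n)\le r_D(n)+\ell_n/n\to0\). It gives \(\Lambda(\mathcal A(n,\ell_n))\ge0.9\) if \(c_1\) is small. Using (8) with \(q=(j-1)!\) and with \(q=n\), we get for large \(j\)

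\[
M_n(\tau\le n)\le\frac{L/j+\log2}{\log100}+\frac{L+\log2}{\log j}<0.3 .
\]

We conclude as in (a). \(\square\)

The same Bayes factor also estimates the index \(H(P,\mathcal D)\) of [15], with no assumption on \(P\) or on the model.

**Corollary 4.9.** *Let \(\mathcal D\) be any nonempty model and \(P\) any distribution. Almost surely,*

\[
\liminf_n n^{-1}\log\underline B_n\ge H(P,\mathcal D)/48 .
\]

*With probability at least \(1-\delta\), the sets*

\[
\mathcal C_n=\big\{\sqrt{H(Q,\mathcal D)}:\ B_n^0(Q)<1/\delta\big\}
\]

*contain \(\sqrt{H(P,\mathcal D)}\) for all \(n\). Their diameters are at most \(C\sqrt{(J_n+\ell_n+\log(1/\delta))/n}\), which tends to 0 almost surely.*

**Proof.** Coverage is Proposition 3.1 for the model \(\{P\}\). The rest follows from Lemma 4.7 and the triangle inequality, since \(J_n/n\to0\) and \(H(\hat P_n,P)\to0\) almost surely on a countable space. \(\square\)

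## 5. Examples

**5.1. Implementation and rates.** Formula (2) is a product of gamma functions, so no posterior simulation is needed to evaluate \(B_n(D)\). One may keep only the terms with \(\alpha\le16n^2\) and with \(t=0\) or \(t\ge1/n\). There are \(O(\log^2n)\) of them. Dropping the others preserves the level, and the proof of Theorem 4.1 does not use them.

For the Poisson family, \(H(D_\theta,D_{\theta'})=2-2\exp\{-(\sqrt\theta-\sqrt{\theta'})^2/2\}\). For geometric laws with ratios \(\tanh^2x\) and \(\tanh^2y\), we have \(H=2-2/\cosh(x-y)\). Both full families thus have finite local dimension, and their compact subfamilies have finite dimension.

The table gives orders of magnitude for fixed \(D\) and \(\delta\) as \(n\to\infty\). They follow by inserting \(T_D(k)\) in the formula of the introduction. For comparison, the last column gives the order of the estimation error \(\mathbb EH(\hat P_n,D)\).

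| \(D\) | Optimal radius \(\rho_D(n,\ell_n)\) | Estimation scale \(r_D(n)\) |
|---|---|---|
| Poisson | \(\sqrt{\log n}/n\) | \(\log n/(n\log\log n)\) |
| Geometric, negative binomial | \(\sqrt{\log n\,\log\log n}/n\) | \((\log n)/n\) |
| \(d_i\asymp(i+1)^{-\gamma}\), \(\gamma>1\) | \((\sqrt{\log\log n}/n)^{(2\gamma-2)/(2\gamma-1)}\) | \(n^{-(\gamma-1)/\gamma}\) |

In each case the Bayes factor detects departures much smaller than the estimation error.

**5.2. Choice of the prior.** Our prior has two unusual features: the parameter \(t\), and a very heavy tail on \(\alpha\). The next result shows what happens without them.

**Proposition 5.1.** *Consider the Bayes factor \(\int B_n(D;\alpha,0)\,\xi(d\alpha)\) for a fixed prior \(\xi\).*

*(a) Let \(D\) have infinite support. For any \(\xi\), \(n\) and \(\varepsilon>0\), there is \(P\) with \(H(P,D)\ge2-\varepsilon\) under which this Bayes factor is at most 1 with probability at least \(1-\varepsilon\).*

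*(b) Let \(\xi\) have an exponentially decreasing tail, as a point mass or a gamma law does. Let \(D\) be uniform on \(2k\) points and \(P\) uniform on \(k\) of them. If \(n\to\infty\) with \(n=o(k/\log k)\), this Bayes factor tends to 0 in \(P\)-probability.*

**Proof.** After \(j\) observations, a new value multiplies \(B_j(D;\alpha,0)\) by \(\alpha/(\alpha+j)\le1\). A repeated value \(i\) multiplies it by at most \(1/d_i\).

For (a), let \(P\) be uniform on a very large finite set of atoms of \(D\) with very small total \(D\)-mass. Then \(H(P,D)\) is close to 2, and repeats are unlikely.

For (b), the number \(U\) of repeats has mean at most \(n^2/k\), so \(U\log(2k)=o_P(n)\). If \(U\le n/2\) and \(\alpha\le n\), the new values contribute at most \(\prod_{j<n/2}n/(n+j)\), which is exponentially small in \(n\). So is \(\xi(\alpha>n)\). With probability tending to 1, the Bayes factor is thus at most \((2k)^U\) times an exponentially small quantity. \(\square\)

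In situation (b), Theorem 4.1 shows that \(B_n^0\) rejects at any fixed level after \(O(\sqrt{k\log\log k})\) observations.

## 6. Conclusion and extension

With a heavy-tailed prior on its concentration, the Dirichlet process of [15] gives a rate-optimal sequential test of fit in Hellinger discrimination, the radius being measured at the true law. Its dependence on ties, noted in [4], leaves it blind to an excess of distinct rare values. Adding at most one prior observation per cell repairs this, and gives the local minimax radius against all alternatives.

Three questions remain. First, we have not optimized the constants or the dependence on \(m\). Second, the level is controlled at every \(D\) for \(\underline B_n\), but only on \(\pi\)-average for \(B_n^\pi\). Third, Corollary 4.9 gives valid sequential tests of all the hypotheses \(H(P,\mathcal D)\le a\) raised in [15], but we have proved optimality only for \(a=0\).
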